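\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx,cite,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Bp}{\mathbb{B}^p}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\NR}{\textnormal{Net-Reg}}
\newcommand{\NV}{\textnormal{Net-CCV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Near-Minimax Network Cumulative Constraint Violation for Distributed Bandit Convex Optimization with Two-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to powers of $\log\log T$, how much constraint violation is unavoidable over $T$ iterations of distributed bandit convex optimization with time-varying constraints and two-point feedback. In every fixed dimension $p\ge2$, we give a distributed algorithm with $\Oh(\sqrt T)$ network regret and
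\[
\Oh\big((\log T)^{\frac{2p-3}{2p-1}}(\log\log T)^4\big)
\]
network cumulative constraint violation. It needs neither Slater's condition nor the value of $T$. At the same regret, the previous violation bound for this problem was $\Oh(\sqrt T)$ under Slater's condition. The new exponent is exact: every algorithm with $\Oh(T^c)$ regret, $c<1$, incurs violation $\Omega\big((\log T/\log\log T)^{\frac{2p-3}{2p-1}}\big)$, even for affine constraints that satisfy Slater's condition. For strongly convex losses with an unknown parameter, the same violation upper bound is attained with $\Oh(\log T)$ network regret.
\end{abstract}

\section{INTRODUCTION}
In bandit convex optimization, a decision maker repeatedly picks a point $x_t$ in a convex set $\X\subseteq\R^p$ and pays the value of a convex loss function that it can only sample \cite{Flaxman2005}. Its regret after $T$ iterations is its total payment minus that of the best fixed point. With two samples per iteration, the regret can be made $\Oh(\sqrt T)$ for convex losses and $\Oh(\log T)$ for strongly convex losses \cite{Agarwal2010,Shamir2017}. These orders are optimal even with full information \cite{Abernethy2008}.

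Long term constraints were added to this model in \cite{Mahdavi2012}. The cumulative constraint violation of \cite{Yuan2018} sums the positive parts of the constraint values, so that slack at one iteration cannot offset a violation at another. For a network of agents with private, time-varying losses and constraints and two-point feedback, the authors of \cite{Yi2023} obtain regret $\Oh(T^{\max\{c,1-c\}})$ and violation $\Oh(T^{1-c/2})$ for $c\in(0,1)$.

The work closest to ours is that of Zhang, Yi, Ding, Cao, Johansson and Yang \cite{Zhang2024}, which builds on the full-information analysis in \cite{Yi2024}. Under Slater's condition, it lowers the violation to $\Oh(T^{1-c})$. For strongly convex losses with a known parameter, it obtains $\Oh(\log T)$ regret, with violation $\Oh(\log T)$ under Slater's condition and $\Oh(\sqrt{T\log T})$ otherwise. Nonconvex losses and compressed communication are treated in \cite{Zhang2025}.

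More is known for a single agent with full information. Without Slater's condition, $\Oh(\sqrt T)$ regret is compatible with $\Oh(\sqrt T\log T)$ violation \cite{Sinha2024,Yu2026}, and smaller violation can be bought with larger regret \cite{Sinha2025}. The projection method of \cite{Vaze2025} has $\Oh(\sqrt T)$ regret, with violation $\Oh(T^{1/3})$ in the plane \cite{Bala2026a} and $\Oh(\sqrt T)$ in any fixed dimension \cite{Sarkar2026a}. The latter paper also bounds both metrics by $\Oh(\log T)$ for strongly convex losses. An approach through nested convex body chasing is developed in \cite{Sarkar2026b}. A polynomial lower bound on the violation is proved in \cite{Bala2026b}, but only for the projection method.

These results leave open how small the violation can be at optimal regret under two-point feedback, and whether Slater's condition changes the answer. This paper makes three contributions.
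\begin{itemize}
\item For convex losses, Theorem~1 gives $\Oh(\sqrt T)$ network regret together with network cumulative constraint violation $(\log T)^{\frac{2p-3}{2p-1}+o(1)}$, without Slater's condition. The violation thus grows more slowly than $\log T$. The main new tool is a randomized rule for aiming the second sample so that it certifies many points as infeasible at once.
\item Theorem~2 gives a lower bound with the same exponent for all algorithms with $\Oh(T^c)$ regret, $c<1$. It holds under Slater's condition. In fixed dimension, that condition therefore changes the optimal violation by at most a power of $\log\log T$.
\item For strongly convex losses, Theorem~3 gives $\Oh(\log T)$ network regret with the same sublogarithmic violation. Neither Slater's condition nor the convexity parameter is needed.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Bounds for time-varying constraints in fixed dimension, at optimal regret.}
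\resizebox{\linewidth}{!}{
\begin{tabular}{c|c|c|c|c|c}
\hline
Reference & Setting & Losses & Slater's condition & Regret & Cumulative violation\\ \hline
\cite{Sinha2024} & Centralized, gradients & Convex & No & $\Oh(\sqrt T)$ & $\Oh(\sqrt T\log T)$\\
\cite{Bala2026a} & Centralized, full, $p=2$ & Convex & No & $\Oh(\sqrt T)$ & $\Oh(T^{1/3})$\\
\cite{Sarkar2026a} & Centralized, full & Convex & No & $\Oh(\sqrt T)$ & $\Oh(\sqrt T)$\\
\cite{Sarkar2026a} & Centralized, full & Strongly convex & No & $\Oh(\log T)$ & $\Oh(\log T)$\\
\cite{Zhang2024} & Distributed, two-point & Convex & No / Yes & $\Oh(\sqrt T)$ & $\Oh(T^{3/4})$ / $\Oh(\sqrt T)$\\
\cite{Zhang2024} & Distributed, two-point & Strongly convex & No / Yes & $\Oh(\log T)$ & $\Oh(\sqrt{T\log T})$ / $\Oh(\log T)$\\ \hline
Theorems 1, 2 & Distributed, two-point & Convex & Either & $\Oh(\sqrt T)$ & $(\log T)^{\frac{2p-3}{2p-1}+o(1)}$, tight\\
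Theorem 3 & Distributed, two-point & Strongly convex & No & $\Oh(\log T)$ & at most $(\log T)^{\frac{2p-3}{2p-1}+o(1)}$\\ \hline
\end{tabular}}
\end{table}

TABLE~I lists these bounds next to the earlier ones. Section~II states the problem. Section~III describes the algorithm and the results. Section~IV presents the example behind the lower bound, and Section~V concludes. The proofs are collected in the Appendix.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\Bp$ is the unit ball of $\R^p$, and $\varpi_j$ is the volume of the unit ball of $\R^j$. We write $[n]=\{1,\dots,n\}$, $[\cdot]_+$ for the componentwise positive part, and $\col$ for stacking. For $x\in\R^p$, put $\hat x=\col(x,1)\in\R^d$, where $d=p+1$. The polar of a set $\mathbb W$ is $\mathbb W^\circ=\{y:\ip yu\le1\ \forall u\in\mathbb W\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $p$.

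\section{PROBLEM FORMULATION}
We use the model of \cite{Zhang2024}. There are $n$ agents. At iteration $t$, agent $j$ can send a message to agent $i$ if $(j,i)$ is an edge of a directed graph $\mathcal G_t$. An adversary fixes in advance the local losses $f_{i,t}:\X\to\R$ and the local constraints $g_{i,t}:\X\to\R^{m_i}$. Agent $i$ chooses a decision $x_{i,t}\in\X$ and one more point of $\X$, and then privately observes $f_{i,t}$ and $g_{i,t}$ at these two points.

Let $f_t=\frac1n\sum_jf_{j,t}$ and $g_t=\col(g_{1,t},\dots,g_{n,t})$. The set $\mathcal X_T=\{x\in\X:g_t(x)\le0\ \forall t\in[T]\}$ is assumed nonempty for every $T$. The two performance metrics are
\begin{align*}
\NR(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^Tf_t(x),\\
\NV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\end{align*}
We take $p\ge2$, since a scalar problem can be embedded in the plane.

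\begin{assumption}
The set $\X$ is closed and convex, and $r(\X)\Bp\subseteq\X\subseteq R(\X)\Bp$ with $r(\X)>0$.
\end{assumption}
\begin{assumption}
Every $f_{i,t}$ is convex and $G_1$-Lipschitz on $\X$. Every $g_{i,t}$ has convex components and is $G_2$-Lipschitz on $\X$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.
\end{assumption}
These conditions follow from Assumptions 1--4 of \cite{Zhang2024}. The agents know $\X$, $G_1$, $G_2$ and an integer $L\ge\max\{1,(n-1)B\}$. The next condition appears only in the lower bound.
\begin{assumption}[Slater's condition]
For some $x_s\in\X$ and $\varsigma_s>0$, every component of every $g_t(x_s)$ is at most $-\varsigma_s$.
\end{assumption}

In the algorithm and its analysis we rescale so that $R(\X)=G_1=G_2=1$, and write $r=r(\X)/R(\X)$. Theorems 1 and 3 are stated in the original units.

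\section{DISTRIBUTED BANDIT ONLINE PENALTY--ELIMINATION ALGORITHM}
\subsection{Algorithm Description}
We first describe a single \emph{learner}, of which all agents will keep identical copies. It has a budget of $N\ge4$ steps. At step $k$ it samples a loss $\psi_k$ and a nonnegative constraint $\phi_k$ at two points. Its parameters are
\begin{equation}\label{par}
\rho=\tfrac1{16}(\log N)^{-\frac2{2p-1}},\quad \Lambda=\log\tfrac1\rho,\quad \alpha=\tfrac1\Lambda,\quad \delta=\tfrac\rho N,\quad \epsilon=\tfrac{\alpha}{16d^2}.
\end{equation}
In particular, $\rho\le1/16$ and $\alpha<1$.

Violations below the scale $\rho$ are controlled by a penalty
\[
P_k(x)=\ip{S_k}{\hat x}+\|M_k\hat x\|,\qquad S_1=0,\quad M_1=I_d.
\]
Larger violations are controlled by a shrinking finite set $C_k$ of candidate points. The set $C_1$ is a maximal $\rho$-separated subset of $\X$, so $|C_1|\le(3/\rho)^p$. Put $\mathbb K_k=\X\cap(\conv C_k+2\rho\Bp)$.

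Given an interval $\mathcal H\subseteq(0,\infty)$, weights $\beta_j>0$ and past gradient estimates $\ell_j$, the learner computes its center $\bar x_k$ from
\begin{align}
(\bar x_k,\eta_k)&=\arg\min_{x\in\mathbb K_k,\ \eta\in\mathcal H}\ \{Q_k(x,\eta)+\eta P_k(x)\},\label{center}\\
Q_k(x,\eta)&=\eta\sum_{j<k}\ip{\ell_j}{x-\bar x_j}+\eta^2\Big(\|\hat x\|^2+\sum_{j<k}\beta_j\|x-\bar x_j\|^2\Big)-\log\eta.\nonumber
\end{align}
This is a strongly convex program in the variable $\eta\hat x$.

The first query point $x_k$ is uniform on $(1-\delta)\bar x_k+\frac{\delta r}2\Bp$. The second is $x_k+s_ke$, where $\|e\|\le1$ and
\begin{equation}\label{probe}
s_k=\frac{\delta r\kappa_k}{2p},\qquad \kappa_k=\Big(\frac{\delta}{p+\|M_k\|}\Big)^{1/\alpha}.
\end{equation}
Both points lie in $\X$, and $\|x_k-\bar x_k\|\le2\delta$. Write
\[
v_k=\phi_k(x_k),\qquad D\varphi=\frac{\varphi(x_k+s_ke)-\varphi(x_k)}{s_k}\quad\text{for }\varphi\in\{\psi_k,\phi_k\}.
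\]
Each step has one of three types, drawn uniformly and independently of $x_k$. The type determines $e$ and the update. Unless stated otherwise, $\ell_k=0$, $\tau_k=0$, and $S_k$, $M_k$, $C_k$ are left unchanged.

\emph{1) Loss step.} Draw $e$ uniformly from the unit sphere and set $\ell_k=3p\,(D\psi_k)\,e$.

\emph{2) Penalty step.} Let
\[
J_k=[\,I_p,\ -\bar x_k\,],\quad A=\frac{J_kM_k^{-1}}{\|J_kM_k^{-1}\|},\quad w_k=\frac{M_k\hat{\bar x}_k}{\|M_k\hat{\bar x}_k\|},\quad \Pi=I_d-w_kw_k^T,
\]
and let $q$ be a unit vector with $\|A^Tq\|=1$. Draw a uniform sign $\sigma$ and a uniform unit vector $\xi\perp w_k$, and take $e=A\xi$. If $v_k\ge8\delta$, compute
\begin{align*}
\zeta&=D\phi_k+\tfrac14\sigma v_k\ip qe, & \tau_k&=\epsilon|\zeta|^\alpha,\\
H&=\tau_k\Big(\xi\xi^T-\frac{\Pi}{p+\alpha}\Big), & \Gamma&=\big((1-\tau_k^2)^2I_d+2(1-\tau_k^2)H\big)^{1/2},
\end{align*}
and update
\begin{equation}\label{upd}
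S_{k+1}=S_k+M_k^T\big(\tau_k\sgn(\zeta)\xi+2\tau_k^2w_k\big),\qquad M_{k+1}=\Gamma M_k.
\end{equation}

\emph{3) Elimination step.} Draw $\nu$ uniformly from $\{2^j\rho:j\ge3\}\cap(0,1]$ and put $\mathbb W=\conv C_k-x_k+\nu\Bp$. Draw $\vartheta$ uniformly from $4(\mathbb W^\circ-\mathbb W^\circ)$ and put $\theta=\vartheta/\|\vartheta\|$. Let $z_0$ maximize $\ip\theta z$ over $C_k$, and define
\begin{equation}\label{cap}
h=\ip\theta{z_0-x_k}+\nu,\qquad Z=\{z\in C_k:\|z-z_0\|^2\le h,\ \ip\theta{z_0-z}\le h/2\}.
\end{equation}
Scan the vectors $z-x_k+\nu\theta$, $z\in Z$, in order of non-increasing norm. Keep a vector if its distance from the ray $\R_+u$ exceeds $\nu$ for every $u$ kept earlier. Let $\mathcal R$ be the set of kept vectors. Draw $u$ uniformly from $\mathcal R$ and take $e=u/\|u\|$. If $v_k\ge4\nu$ and $D\phi_k\ge0$, delete from $C_k$ all points within distance $2\nu$ of the ray $x_k+\R_+e$.

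In all three cases both query points are chosen before any value is observed. Ties are broken by a fixed common rule. The update is determined by a \emph{record}, which is either empty or one of $\ell_k$, $(\zeta,\xi)$ and $(x_k,e,\nu)$. Algorithm~1 uses max-consensus to spread one random record per block of $L$ iterations. Each message contains at most $2p+3$ numbers.

\begin{algorithm}[ht]
\caption{Distributed Bandit Online Penalty--Elimination Algorithm}
\textbf{Input:} $L$, $\mathcal H$ and $\{\beta_k\}$.\\
\textbf{Initialize:} every agent stores two learners, numbered $0$ and $1$, each with budget $N=4$.\\
In block $b=1,2,\dots$, which consists of iterations $(b-1)L+1,\dots,bL$, agent $i$ does the following.
\begin{enumerate}
\item At each iteration $t$, draw a query of learner $b\bmod2$ with fresh private randomness, without changing that learner's state. Select the first query point as $x_{i,t}$. Form the record for $\psi=f_{i,t}$ and $\phi=\|[g_{i,t}]_+\|$, and attach an independent tag uniform on $[0,1]$.
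\item If $b\ge2$, then at each iteration send to the out-neighbors the record of block $b-1$ with the largest tag known so far.
\item If $b\ge2$, then at the end of the block update learner $(b-1)\bmod2$ with the known record of block $b-1$ that has the largest tag. If this learner has used up its budget $N$, restart it with budget $N^2$.
\end{enumerate}
\textbf{Output:} $\{x_{i,t}\}$.
\end{algorithm}

\begin{remark}
Several ingredients are borrowed. Rule \eqref{center} is follow-the-regularized-leader. Optimizing over $\eta$ is modeled on the learning-rate aggregation in \cite{Erven2016,Wang2019}, and is analyzed by the log-determinant argument of \cite{Hazan2007}. Update \eqref{upd} is a randomized relative of space dilation and the ellipsoid method \cite{Shor1985}, and resembles covariance adaptation \cite{Hansen2001}. Perturbing at two scales to handle nonsmooth functions comes from \cite{Duchi2015}. Restricting decisions to nested sets is used in \cite{Vaze2025}, and a net of candidates in \cite{Sinha2025}. Alternating between copies of a learner to absorb a delay is due to \cite{Weinberger2002}.
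\end{remark}

\subsection{Performance Analysis for Convex Case}
We begin with the upper bounds, which do not use Slater's condition.

\begin{theorem}
Under Assumptions 1--3, run Algorithm~1 with $\mathcal H=\{1\}$ and $\beta_k=\sqrt{p/k}$. For every $T\ge16$,
\begin{align}
\E[\NR(T)]&\le c_0\,G_1R(\X)\sqrt{pLT},\label{t1a}\\
\E[\NV(T)]&\le c_1\,G_2R(\X)\,nL\,(\log T)^{\frac{2p-3}{2p-1}}(\log\log T)^4,\label{t1b}
\end{align}
where $c_0$ is an absolute constant and $c_1$ depends only on $p$ and $r$.
\end{theorem}
See Appendix B for the proof.

\begin{remark}
Theorem~2 of \cite{Zhang2024} gives the pair $\big(\Oh(T^{\max\{c,1-c\}}),\Oh(T^{1-c})\big)$ under Slater's condition. Theorem~1 attains the smallest regret order in this family, with a violation order below every member of it, and without that condition. The improvement has costs. The constant $c_1$ and the size of $C_1$ are exponential in $p$, although $|C_1|$ is only polylogarithmic in $T$. The agents must know $L$ and $G_1$. The step $s_k$ is very small, so exact function values are essential.
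\end{remark}

The next theorem shows that the exponent in \eqref{t1b} cannot be lowered, even with Slater's condition.

\begin{theorem}
Let $\X=\Bp$. Let $\mathcal I$ be the class of instances with scalar affine constraints that satisfy Assumption~2 with $G_1=1$, $G_2=2$ and Assumption~4 with $x_s=0$, $\varsigma_s=1/4$. There are $c_2,c_3>0$, depending only on $p$ and $n$, with the following property. Suppose that a possibly randomized two-point algorithm satisfies $\E[\NR(T)]\le R_T$ on all of $\mathcal I$, where $1\le R_T\le c_2T$. Then on some instance in $\mathcal I$,
\begin{equation}\label{t2}
\E[\NV(T)]\ge c_3\Big(\frac{\log(T/R_T)}{\log\log(T/R_T)}\Big)^{\frac{2p-3}{2p-1}}.
\end{equation}
This holds even if the agents know $T$, share all observations instantly, and see each loss function in full after deciding.
\end{theorem}
See Appendix C for the proof.

\begin{remark}
For any regret allowance between \eqref{t1a} and $\Oh(T^c)$ with $c<1$, the minimax violation is thus $(\log T)^{\frac{2p-3}{2p-1}}$ up to powers of $\log\log T$. The exponent is $1/3$, $3/5$ and $5/7$ for $p=2,3,4$. It has a geometric explanation. A ball can be peeled into about $h^{-(p+1)/2}$ caps of depth $h$ and width $\sqrt h$. Two samples can rule out only a tube of radius about $h$ within a cap, and about $h^{-(p-2)/2}$ tubes are needed to cover it. Hence about $h^{-(p-1/2)}$ violations of size $h$ are available to the adversary. The regret requirement lets it force about $\log T$ of them. Equating the two counts gives the rate.
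\end{remark}

\subsection{Performance Analysis for Strongly Convex Case}
\begin{assumption}
For some $\mu>0$, every function $f_{i,t}-\frac\mu2\|\cdot\|^2$ is convex on $\X$.
\end{assumption}

\begin{theorem}
Under Assumptions 1--3 and 5, run Algorithm~1 with $\mathcal H=(0,\infty)$ and $\beta_k=1$. For every $T\ge16$, the bound \eqref{t1b} holds, and
\begin{equation}\label{t3}
\E[\NR(T)]\le c_0\,pL\Big(\frac{G_1^2}\mu+G_1R(\X)\Big)\log T.
\end{equation}
\end{theorem}
See Appendix D for the proof.

\begin{remark}
The algorithm does not use $\mu$. For unknown $\mu$, both bounds in \cite[Theorem~3]{Zhang2024} are polynomial in $T$. Theorem~3 also improves the order of the $\Oh(\log T)$ violation bounds in \cite[Theorem~4]{Zhang2024}, which needs $\mu$ and Slater's condition, and in \cite{Sarkar2026a}, which needs full information. The losses in the proof of Theorem~2 are not strongly convex, so we do not claim that \eqref{t1b} is optimal under Assumption~5.
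\end{remark}

\section{A WORST-CASE EXAMPLE}
This section builds the instances used for Theorem~2. Fix a small $h\le1/100$. Let $\Theta$ be a maximal $8\sqrt h$-separated subset of the unit sphere, so that $|\Theta|\asymp h^{-(p-1)/2}$. There is one \emph{phase} for each pair $(\varrho,\theta)$ with $\theta\in\Theta$ and $\varrho\in\{0.9-9jh:j=0,1,\dots\}\cap[1/2,1]$. The phases are ordered by non-increasing $\varrho$, and their number is $I\asymp h^{-(p+1)/2}$. Caps on concentric spheres are also used in \cite{Bala2026b}, against one particular full-information method.

During phase $(\varrho,\theta)$, every agent has the loss $f(x)=|\ip\theta x-\varrho|\in[0,2]$. It vanishes on the disc
\[
\mathbb D=\{\varrho\theta+y:y\perp\theta,\ \|y\|\le\sqrt h\}\subseteq\Bp.
\]
All constraints equal $-1$, except at certain \emph{active} iterations. At an active iteration, agent~1 has the constraint
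\begin{equation}\label{null}
g_{1,t}(x)=\ip ax-\varrho+4h,\qquad a\text{ drawn afresh, uniformly from }\theta+h\Bp.
\end{equation}
After the last phase, the losses are $0$ and the constraints are $-1$.

A decision with loss at most $h$ violates \eqref{null} by at least $2h$. However, the samples seen at a few active iterations are also consistent with other affine constraints under which some point of $\mathbb D$ is feasible. An algorithm with small regret must therefore keep returning to decisions of small loss. Appendix~C places the active iterations at the times when it does so.

\section{CONCLUSIONS}
For convex losses and two-point feedback in fixed dimension $p\ge2$, the smallest network cumulative constraint violation compatible with optimal regret is $(\log T)^{\frac{2p-3}{2p-1}}$, up to powers of $\log\log T$, with or without Slater's condition. The same upper bound holds at logarithmic regret for strongly convex losses. The exact power of $\log\log T$, the optimal exponent for strongly convex losses, and an implementation polynomial in $p$ are not settled here.

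\appendix
\subsection{Useful Lemmas}
Lemmas 1--7 concern one learner that makes $K\le N$ steps on a deterministic sequence of convex $1$-Lipschitz functions $\psi_k$ and $\phi_k\ge0$. We fix $x^*\in\X$ with $\phi_k(x^*)=0$ for all $k\le K$. Then $v_k\le2$. Put $\mathbb Y=(1-\delta)x^*+\delta\X$. This set contains $x^*$ and lies within $2\delta$ of it. We write $\E_k$ for expectation given the first $k-1$ steps. By \eqref{probe},
\begin{equation}\label{kap}
p\kappa_k\le\delta,\qquad \kappa_k^\alpha(1+\|M_k\|)\le\delta.
\end{equation}

We first compare difference quotients with gradients, which exist almost surely at the query points.

\begin{lemma}
In a loss or penalty step, $\E_k\big[|D\varphi-\ip{\nabla\varphi(x_k)}e|\ \big|\ e\big]\le\kappa_k$ for $\varphi\in\{\psi_k,\phi_k\}$. Moreover,
\begin{equation}\label{est}
\|\E_k[\ell_k-\nabla\psi_k(x_k)]\|\le\delta,\qquad \E_k[\ell_k\ell_k^T]\preceq15I_p.
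\end{equation}
\end{lemma}
\begin{proof}
In these steps $e$ is independent of $x_k$, given the past. By convexity,
\[
0\le D\varphi-\ip{\nabla\varphi(x_k)}e\le\ip{\nabla\varphi(x_k+s_ke)}e-\ip{\nabla\varphi(x_k)}e.
\]
The two query points are uniform on balls of radius $\delta r/2$ whose intersection contains a ball of radius $(\delta r-s_k)/2$. Their laws are therefore within $ps_k/(\delta r)=\kappa_k/2$ in total variation. Since $|\ip{\nabla\varphi}e|\le1$, the first claim follows.

A loss step has probability $1/3$, and in it $\E[ee^T]=I_p/p$. So the bias is at most $p\kappa_k\le\delta$. For $\|a\|,\|y\|\le1$ we have $\E[\ip ae^2\ip ye^2]\le3/p^2$. Hence $\E_k\ip{\ell_k}y^2\le3p^2(3/p^2+2\kappa_k/p)\le15$.
\end{proof}

Next, elimination never discards the comparator.

\begin{lemma}
For all $k\le K$, $C_{k+1}\ne\emptyset$ and $\mathbb Y\subseteq\mathbb K_{k+1}\subseteq\mathbb K_k$.
\end{lemma}
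\begin{proof}
Extend $\phi_k$ to a convex $1$-Lipschitz function on $\R^p$ by $x\mapsto\min_{y\in\X}\{\phi_k(y)+\|x-y\|\}$. If $D\phi_k\ge0$, then $\phi_k(x_k+te)\ge v_k-s_k$ for all $t\ge0$. This follows from convexity for $t\ge s_k$ and from the Lipschitz bound for $t<s_k$. Thus every deleted point $z$ has $\phi_k(z)\ge4\nu-s_k-2\nu>\rho$. Some $z^*\in C_1$ lies within $\rho$ of $x^*$. It has $\phi_k(z^*)\le\rho$ and is never deleted. Finally, $\mathbb Y\subseteq\X\cap(z^*+2\rho\Bp)$.
\end{proof}

We now analyze the penalty. Define $U_k(x)=P_k(x)+\|M_k\hat x\|$.

\begin{lemma}
For all $k\le K$, $x\in\R^p$ and $y\in\mathbb Y$,
\begin{align}
P_{k+1}(x)&\ge\ip{S_k}{\hat x}+\ip{w_k}{M_k\hat x},\label{p1}\\
\log\det M_{k+1}&\ge\log\det M_k+\frac{\alpha\tau_k}{2d},\label{p2}\\
\E_k[U_{k+1}(y)]&\le U_k(y)+\delta,\label{p3}\\
\E_k[\tau_k]&\ge\frac\epsilon3\Big(\frac1{8p}\E_k\big[v_k^\alpha\mathbf 1\{v_k\ge8\delta\}\big]-\delta\Big).\label{p4}
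\end{align}
In particular, $\E[P_{K+1}(y)]\le\E[U_{K+1}(y)]\le4$.
\end{lemma}
\begin{proof}
Drop the index $k$ from $\tau,w,v,M,J$. Inequalities \eqref{p1} and \eqref{p2} are trivial when \eqref{upd} is not applied. When it is applied, $|\zeta|\le3/2$, so $\tau\le2\epsilon=\alpha/(8d^2)$. Also $\tr H=\alpha\tau/(p+\alpha)$ and $\tr H^2\le\tau^2$. In particular, $\Gamma$ is well defined and positive definite.

(i) The orthogonal vectors $w$ and $\xi$ are eigenvectors of $\Gamma$ with eigenvalues at least $1-\tau^2$. So $w'=(1-2\tau^2)w-\tau\sgn(\zeta)\xi$ satisfies
\[
\|\Gamma^{-1}w'\|^2\le\frac{(1-2\tau^2)^2+\tau^2}{(1-\tau^2)^2}\le1.
\]
Hence $\|\Gamma M\hat x\|\ge\ip{w'}{M\hat x}$, which is \eqref{p1}.

(ii) Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we get
\[
\log\det\Gamma=d\log(1-\tau^2)+\tfrac12\log\det\Big(I_d+\frac{2H}{1-\tau^2}\Big)\ge\frac{\alpha\tau}d-(2d+3)\tau^2\ge\frac{\alpha\tau}{2d}.
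\]

(iii) Put $u=M\hat y$. Concavity of the square root gives $\|\Gamma u\|\le(1-\tau^2)\|u\|+u^THu/\|u\|$. Since $\ip wu\le\|u\|$, an application of \eqref{upd} yields
\begin{equation}\label{drift}
U_{k+1}(y)-U_k(y)\le\epsilon|\zeta|^\alpha\Big(\sgn(\zeta)\ip\xi u+\frac2{\|u\|}u^T\Big(\xi\xi^T-\frac\Pi{p+\alpha}\Big)u\Big).
\end{equation}
Let $a=\nabla\phi_k(x_k)$, $c=A^T(a+\sigma vq/4)$ and $\zeta_0=\ip c\xi$. Then $c\perp w$, because $Aw=0$. When $v\ge8\delta$, convexity gives $\ip a{y-\bar x_k}\le\phi_k(y)-v+2\delta\le4\delta-v\le-v/2$. Therefore
\begin{equation}\label{valid}
\ip cu=\frac{\ip{a+\sigma vq/4}{y-\bar x_k}}{\|JM^{-1}\|}\le0.
\end{equation}

Let $\chi_s$ be the $s$-th absolute moment of one coordinate of a uniform unit vector in $\R^p$. The square of that coordinate has the Beta$(\frac12,\frac{p-1}2)$ law, so
\[
\chi_{1+\alpha}\ge\chi_{2+\alpha}=\frac{1+\alpha}{p+\alpha}\chi_\alpha\ge\frac{2\alpha}{p+\alpha}\chi_\alpha.
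\]
Fix $x_k$ and $\sigma$ with $c\ne0$, and put $\bar c=c/\|c\|$. Rotational symmetry about $\bar c$ in $w^\perp$ gives
\begin{align*}
\E_\xi\big[|\zeta_0|^\alpha\sgn(\zeta_0)\xi\big]&=\|c\|^\alpha\chi_{1+\alpha}\bar c,\\
\E_\xi\big[|\zeta_0|^\alpha\xi\xi^T\big]&=\|c\|^\alpha\frac{\chi_\alpha}{p+\alpha}(\Pi+\alpha\bar c\bar c^T).
\end{align*}
With $\zeta_0$ in place of $\zeta$, the right-hand side of \eqref{drift} thus has mean
\[
\epsilon\|c\|^\alpha\Big(\chi_{1+\alpha}\ip{\bar c}u+\frac{2\alpha\chi_\alpha}{p+\alpha}\frac{\ip{\bar c}u^2}{\|u\|}\Big)\le0,
\]
because $-\|u\|\le\ip{\bar c}u\le0$ by \eqref{valid}. If $c=0$, this mean is zero.

Replacing $\zeta$ by $\zeta_0$ changes the right-hand side of \eqref{drift} by at most $4\epsilon|\zeta-\zeta_0|^\alpha\|u\|$. Since $\zeta-\zeta_0=D\phi_k-\ip ae$, Lemma~1 and Jensen's inequality bound the mean of this error by $4\sqrt2\,\epsilon\kappa_k^\alpha\|M\|$, which is at most $\delta$ by \eqref{kap}. This proves \eqref{p3}. The last claim of the lemma follows from $U_1(y)\le3$ and $N\delta\le1$.

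(iv) Since $\|A^Tq\|=1$, at least one sign $\sigma$ gives $\|c\|\ge v/4$. Also $\chi_\alpha\ge\chi_2=1/p$. Hence $\E_{\sigma,\xi}|\zeta_0|^\alpha\ge v^\alpha/(8p)$. Now \eqref{p4} follows from $|\zeta|^\alpha\ge|\zeta_0|^\alpha-|\zeta-\zeta_0|^\alpha$, Lemma~1 and \eqref{kap}.
\end{proof}

Inequality \eqref{p1} says that the new penalty lies above the tangent of the old one at $\bar x_k$. This is why the penalty adds only a constant to the regret. Let $\mathrm{Reg}=\sum_{k\le K}(\psi_k(\bar x_k)-\psi_k(x^*))$.

\begin{lemma}
Let $\Delta=8\sqrt{pK}$ for the parameters of Theorem~1, and $\Delta=4d\log(1+2K)$ for those of Theorem~3. For all $y\in\mathbb Y$ and $\eta\in\mathcal H$,
\begin{equation}\label{ftrl}
\E[Q_{K+1}(y,\eta)+\eta P_{K+1}(y)]\ge-\Delta.
\end{equation}
If all $\psi_k$ are $\mu$-strongly convex with $\mu\in[0,1]$, then
\begin{equation}\label{reg}
\E[\mathrm{Reg}]\le\sum_{k\le K}\Big(\eta\beta_k-\frac\mu2\Big)\E\|\bar x_k-x^*\|^2+2\eta+5+\frac{\Delta-\log\eta}\eta.
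\end{equation}
\end{lemma}
\begin{proof}
Put $V_k=I_d+\sum_{j\le k}\beta_jJ_j^TJ_j$. In the variable $\omega=\eta\hat x$, whose last coordinate is $\eta$, the objective in \eqref{center} is
\[
F_k(\omega)=\sum_{j<k}\ip{\ell_j}{J_j\omega}+\omega^TV_{k-1}\omega-\log\eta+\ip{S_k}\omega+\|M_k\omega\|.
\]
Its domain is convex and shrinks with $k$. Let $\omega_k$ be the minimizer and $F_k^*$ the minimum. Note that $F_1^*\ge0$ and $J_k\omega_k=0$.

Replacing $\|M_k\omega\|$ by $\ip{w_k}{M_k\omega}$ changes neither the value nor the gradient of $F_k$ at $\omega_k$. By first-order optimality, the modified function is at least $F_k^*+(\omega-\omega_k)^TV_{k-1}(\omega-\omega_k)$ on the domain. Together with \eqref{p1}, this gives
\[
F_{k+1}(\omega)\ge F_k^*+\ip{\ell_k}{J_k(\omega-\omega_k)}+(\omega-\omega_k)^TV_k(\omega-\omega_k).
\]

For the parameters of Theorem~1, $\omega-\omega_k=\col(x-\bar x_k,0)$, and the quadratic term is at least $\sqrt{pk}\,\|x-\bar x_k\|^2$. So $F_k^*-F_{k+1}^*\le\|\ell_k\|^2/(4\sqrt{pk})$. By \eqref{est}, these terms sum to at most $8\sqrt{pK}$ in expectation.

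For the parameters of Theorem~3, $F_k^*-F_{k+1}^*\le\frac14\ell_k^TJ_kV_k^{-1}J_k^T\ell_k$. The matrices $J_k$ and $V_k$ are determined before step $k$. By \eqref{est}, the conditional mean is at most
\[
4\tr\big(V_k^{-1}(V_k-V_{k-1})\big)\le4\log\frac{\det V_k}{\det V_{k-1}}.
\]
Since $\|J_k\|^2\le2$, the sum is at most $4d\log(1+2K)$. In both cases $\E F_{K+1}^*\ge-\Delta$, and Lemma~2 gives \eqref{ftrl}.

Strong convexity and $\|x_k-\bar x_k\|\le2\delta$ imply
\[
\psi_k(\bar x_k)-\psi_k(x^*)+\tfrac\mu2\|\bar x_k-x^*\|^2\le\ip{\nabla\psi_k(x_k)}{\bar x_k-x^*}+8\delta.
\]
By \eqref{est}, the right-hand side has conditional mean at most $\E_k\ip{\ell_k}{\bar x_k-x^*}+10\delta$. Sum over $k$ and use \eqref{ftrl} with $y=x^*$. Since $\E P_{K+1}(x^*)\le4$, $\|\hat x^*\|^2\le2$ and $10N\delta\le1$, we obtain \eqref{reg}.
\end{proof}

The next lemma will control the small violations.

\begin{lemma}
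$\E\sum_{k\le K}v_k^\alpha\mathbf 1\{v_k\ge8\delta\}\lesssim\Lambda^2\log(N/r)$.
\end{lemma}
\begin{proof}
Since $\|\ell_k\|\le3p$ and $\beta_k\le\sqrt p$, we have $Q_{K+1}(y,1)\lesssim N$ on $\X$. For $y\in\mathbb Y$, Lemma~3 and \eqref{ftrl} with $\eta=1$ therefore give
\[
\E\|M_{K+1}\hat y\|=\E[U_{K+1}(y)-P_{K+1}(y)]\le4+\Delta+\E Q_{K+1}(y,1)\lesssim N.
\]
Let $y_0=(1-\delta)x^*$, and obtain $y_j$, $j\in[p]$, by adding $\delta r$ to its $j$-th coordinate. These points lie in $\mathbb Y$, and $|\det[\hat y_0,\dots,\hat y_p]|=(\delta r)^p$. Hadamard's inequality gives
\[
(\delta r)^p\det M_{K+1}\le\prod_{j=0}^p\|M_{K+1}\hat y_j\|.
\]
By Jensen's inequality, $\E\log\det M_{K+1}\lesssim\log(N/r)$. Then \eqref{p2} yields $\E\sum_k\tau_k\lesssim\Lambda\log(N/r)$. Summing \eqref{p4} and using $1/\epsilon\lesssim\Lambda$ completes the proof.
\end{proof}

We turn to the large violations. We use the Rogers--Shephard inequality \cite{Rogers1957}: every convex body $\mathbb A\subset\R^p$ satisfies $\mathrm{vol}(\mathbb A-\mathbb A)\le\binom{2p}p\mathrm{vol}(\mathbb A)\le4^p\,\mathrm{vol}(\mathbb A)$.

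\begin{lemma}
In an elimination step, fix $C_k$, $x_k$ and $\nu$. Then $\nu/2\le h\le3$, and the following hold.

(i) For each fixed $a\ne0$, with probability at least $16^{-p}$ over $\vartheta$, every $u\in\mathcal R$ satisfies $\ip au\ge0$.

(ii) For every $\vartheta\neq 0$, $|\mathcal R|\lesssim\Lambda h^{p/2}\nu^{1-p}$.
\end{lemma}
\begin{proof}
The point $x_k$ is within $2\rho+2\delta\le\nu/2$ of $\conv C_k$. So $\frac\nu2\Bp\subseteq\mathbb W\subseteq3\Bp$, and $h=\max_{u\in\mathbb W}\ip\theta u\in[\nu/2,3]$. By \eqref{cap},
\begin{equation}\label{top}
u\in\mathbb W\quad\text{and}\quad h/2\le\ip\theta u\le h\qquad\text{for all }u\in\mathcal R.
\end{equation}

(i) Let $|\cdot|_*$ be the norm with unit ball $\mathbb W^\circ-\mathbb W^\circ\supseteq\mathbb W^\circ$, and scale $a$ so that $|a|_*=3$. Then $a+\mathbb W^\circ\subseteq4(\mathbb W^\circ-\mathbb W^\circ)$. By the Rogers--Shephard inequality, $\vartheta\in a+\mathbb W^\circ$ with probability at least $16^{-p}$. Suppose this happens. The support function of $\mathbb W$ is the gauge of $\mathbb W^\circ$, so $\|\vartheta\|h\ge|\vartheta|_*\ge2$. For $u\in\mathcal R$, \eqref{top} then gives $\ip\vartheta u\ge1\ge\ip{\vartheta-a}u$. Hence $\ip au\ge0$.

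(ii) The norms of the vectors in $\mathcal R$ lie in $[h/2,3]$. Split $\mathcal R$ into $\Oh(\Lambda)$ classes $\{u:l\le\|u\|<2l\}$, where $l=2^jh/2$ and $j\ge0$. Fix a class and put $l'=\min\{l,\sqrt h\}$. Then $l'\ge h/2\ge\nu/4$. The class lies in a ball of radius $2l'$, centered at $0$ if $l'=l$ and at $z_0-x_k+\nu\theta$ otherwise.

To each $u$ in the class attach a cylinder of radius $\nu/4$. Its axis is the part of the segment $[u/2,u]$ that has length $l'/2$ and ends at $u$. If $u'$ was kept after $u$, every point of $[u'/2,u']$ is farther than $\nu/2$ from $\R_+u$. The cylinders are therefore disjoint. They lie in a ball of radius $4l'$ and, by \eqref{top}, in a slab of width $h+\nu/2\le2h$. Comparing volumes, their number is at most
\[
\frac{\varpi_{p-1}(4l')^{p-1}\,2h}{\varpi_{p-1}(\nu/4)^{p-1}\,l'/2}\lesssim(l')^{p-2}h\,\nu^{1-p}\le h^{p/2}\nu^{1-p}.\qedhere
\]
\end{proof}

\begin{lemma}
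$\E\sum_{k\le K}v_k^{p-1/2}\mathbf 1\{v_k\ge32\rho\}\lesssim\Lambda^4$.
\end{lemma}
\begin{proof}
Let $\Lambda_0=3p\log(3/\rho)\ge3\log|C_1|$ and $\mathcal B=\{2^j\rho:j\ge2\}\cap(0,3]$. For nonempty $C\subseteq C_1$, define
\[
\Phi(C)=\sum_{b\in\mathcal B}b\int_{4\Bp}\log\sum_{z\in C}\exp\Big(-\frac{\Lambda_0\|z-y\|^2}b\Big)\,dy.
\]
Deleting points cannot increase any integrand. After multiplication by $b$, each integrand lies in $[-25\Lambda_0,\Lambda_0]$. Since $|\mathcal B|\lesssim\Lambda$, Lemma~2 gives
\begin{equation}\label{range}
\Phi(C_1)-\Phi(C_{K+1})\lesssim\Lambda^2.
\end{equation}

Condition on the past and on $x_k$, and suppose $v_k\ge32\rho$. Then $a=\nabla\phi_k(x_k)\ne0$, since $v_k>\phi_k(x^*)$. With probability $\gtrsim1/\Lambda$, three events occur together: the step is an elimination step, $v_k/8<\nu\le v_k/4$, and the event in Lemma~6(i) holds. Fix such $\nu$ and $\vartheta$.

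For every choice of $u\in\mathcal R$ we have $D\phi_k\ge\ip ae\ge0$, so the deletion rule is applied. For each $z\in Z$, the vector $z-x_k+\nu\theta$ is within $\nu$ of some ray $\R_+u$ with $u\in\mathcal R$. Then $z$ is within $2\nu$ of $x_k+\R_+u$. Hence each $z\in Z$ is deleted with probability at least $1/|\mathcal R|$.

Choose $b\in\mathcal B$ with $b\le h<2b$. Consider the points
\[
y=z_0+t\theta+y',\qquad t\in[1,2],\quad y'\perp\theta,\quad\|y'\|\le\sqrt h/4.
\]
They form a subset of $4\Bp$ of volume $\asymp h^{(p-1)/2}$. For such $y$ and any $z\in C_k\setminus Z$, the maximality of $z_0$ and \eqref{cap} give
\begin{align*}
\|z-y\|^2-\|z_0-y\|^2&=\|z-z_0\|^2+2t\ip\theta{z_0-z}-2\ip{y'}{z-z_0}\\
&\ge\tfrac12\|z-z_0\|^2+2\ip\theta{z_0-z}-\tfrac h8\ \ge\ \tfrac{3h}8\ \ge\ \tfrac b3.
\end{align*}
So, in the sum inside the logarithm, each term with $z\notin Z$ is at most $1/|C_1|$ times the term of $z_0\in Z$. The terms with $z\in Z$ thus make up at least half of the sum.

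Removing a fraction of a sum lowers its logarithm by at least that fraction. The logarithm therefore falls by at least $1/(2|\mathcal R|)$ on average over $u$. By Lemma~6(ii), the expected decrease of $\Phi$ is
\[
\gtrsim\frac{b\,h^{(p-1)/2}}{|\mathcal R|}\gtrsim\frac{\sqrt h\,\nu^{p-1}}\Lambda\gtrsim\frac{v_k^{p-1/2}}\Lambda.
\]
Including the probability of the three events,
\[
\E_k[\Phi(C_k)-\Phi(C_{k+1})]\gtrsim\Lambda^{-2}\,\E_k\big[v_k^{p-1/2}\mathbf 1\{v_k\ge32\rho\}\big].
\]
Sum over $k$ and use \eqref{range}.
\end{proof}

Finally, we pass from one learner to the network. Let $x^*$ minimize $\sum_{t\le T}f_t$ over $\mathcal X_T$. Consider the $\lfloor T/L\rfloor$ complete blocks. In each, call the pair $(i,t)$ with the largest tag the \emph{winner}. A \emph{run} is the nonempty sequence of steps that one learner makes in these blocks under one budget.

\begin{lemma}
Conditionally on the winners, every run satisfies the hypotheses of Lemmas 1--7. Moreover,
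\begin{align*}
\E[\NR(T)]&\le L\sum_{\rm runs}\big(\E[\mathrm{Reg}]+1\big)+2\min\{L,T\},\\
\E[\NV(T)]&\le nL\sum_{\rm runs}\Big(\E\sum_kv_k+1\Big)+2nL.
\end{align*}
\end{lemma}
\begin{proof}
By Assumption~3, the winning record of a block reaches at least one new agent in every $B$ iterations of the next block, until all agents have it. Since $L\ge(n-1)B$, all agents apply the same record, and their copies stay identical.

The tags are independent of all other random draws. Given the winners, the functions $\psi_k=f_{i,t}$ and $\phi_k=\|[g_{i,t}]_+\|$ are deterministic, and each winning query has the law prescribed in Section~III-A. These functions are convex and $1$-Lipschitz, and $\phi_k(x^*)=0$. This proves the first claim.

Fix a complete block with center $\bar x_k$. Its winner is uniform over the $nL$ pairs and independent of $\bar x_k$. Summing over the iterations $t$ of the block,
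\begin{align*}
\E\sum_t\big(f_t(\bar x_k)-f_t(x^*)\big)&=L\,\E[\psi_k(\bar x_k)-\psi_k(x^*)],\\
\E\sum_t\sum_{j=1}^n\|[g_{j,t}(\bar x_k)]_+\|&=nL\,\E[\phi_k(\bar x_k)]\le nL(\E v_k+2\delta).
\end{align*}
Every decision in the block is within $2\delta$ of $\bar x_k$, and $\|[g_t]_+\|\le\sum_j\|[g_{j,t}]_+\|$. Sum over the blocks, using $4N\delta\le1$ within each run. The incomplete final block adds at most $2\min\{L,T\}$ to the regret and $2nL$ to the violation.
\end{proof}

\subsection{Proof of Theorem 1}
Each learner makes at most $T/L$ steps. Its successive budgets are $N_j=2^{2^j}$, $j\ge1$, and every budget in use is at most $T^2$.

(i) Apply \eqref{reg} with $\mu=0$ and $\eta=1$. Since $\sum_{k\le K}\beta_k\le2\sqrt{pK}$, a run of $K$ steps has $\E[\mathrm{Reg}]\le16\sqrt{pK}+7$. The numbers $\sqrt{N_j}$ at least double with $j$. So the sum of $\sqrt K$ over the runs of one learner is at most $3\sqrt{T/L}$. Lemma~8 gives \eqref{t1a}.

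(ii) Split the steps of a run according to whether $v_k<8\delta$, $8\delta\le v_k<32\rho$, or $v_k\ge32\rho$. By Lemmas 5 and 7,
\[
\E\sum_{k\le K}v_k\lesssim N\delta+\rho^{1-\alpha}\Lambda^2\log(N/r)+\rho^{-(p-3/2)}\Lambda^4.
\]
By \eqref{par}, $\rho^{-\alpha}=\exp(1)$ and
\[
\rho\log N\asymp\rho^{-(p-3/2)}\asymp(\log N)^{\frac{2p-3}{2p-1}}.
\]
Hence $\E\sum_kv_k\lesssim(1+\log\frac1r)(\log N)^{\frac{2p-3}{2p-1}}\Lambda^4$. We have $\Lambda\lesssim\log\log T$, and $\log N_j$ doubles with $j$. The sum over runs is therefore bounded by a geometric series, and Lemma~8 gives \eqref{t1b}.\hfill$\square$

\subsection{Proof of Theorem 2}
We use the construction of Section~IV, with $h$ small in terms of $p$ and $n$. Every constraint $\ip ax-\varrho+4h$ with $a\in\theta+\Bp$ is allowed in $\mathcal I$.

(i) \emph{Later discs satisfy earlier constraints.} Let $z$ lie in the disc of a phase $(\varrho',\theta')$ that comes after $(\varrho,\theta)$. If $\varrho'<\varrho$, then $\|z\|\le\sqrt{\varrho'^2+h}\le\varrho'+h\le\varrho-8h$. If $\varrho'=\varrho$, then $s=\|\theta-\theta'\|\ge8\sqrt h$, and
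\[
\ip\theta z\le\varrho(1-s^2/2)+s\sqrt h\le\varrho-s^2/8\le\varrho-8h.
\]
In both cases $z$ satisfies every constraint \eqref{null} of phase $(\varrho,\theta)$.

(ii) \emph{One query is close to only a small part of the disc.} At an active iteration, choose by a fixed rule a two-dimensional linear subspace $\mathbb V$ that contains both query points of agent~1. The feedback depends on $a$ only through its projection $a_{\mathbb V}$. Say that the query \emph{covers} $z\in\mathbb D$ if $z$ is within $20h$ of $\mathbb V$. We claim that a query covers at most a fraction $c_4h^{(p-2)/2}$ of $\mathbb D$, where $c_4\ge1$ depends only on $p$.

This is trivial for $p=2$. For $p\ge3$, consider the cone $\{tz:t\in[0,1],\ z\text{ covered}\}$. Its volume is $\varrho/p$ times the $(p-1)$-dimensional volume of the covered set. Its projection on $\mathbb V^\perp$ lies in a ball of radius $20h$. Its projection on $\mathbb V$ lies within $\sqrt h$ of a segment of length at most $1$. So its volume is $\lesssim h^{p-2}\sqrt h$. Since $\mathbb D$ has $(p-1)$-dimensional volume $\asymp h^{(p-1)/2}$, the claim follows.

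Each phase will have
\[
k=1+\big\lfloor h^{-(p-2)/2}/(4c_4)\big\rfloor\asymp h^{-(p-2)/2}
\]
active iterations. Any $k-1$ queries cover at most a quarter of $\mathbb D$. For $p=2$ we have $k=1$, and step (iii) is not needed.

(iii) \emph{An uncovered point may still be feasible.} For $z\in\mathbb D$, let
\[
\mathbb A_z=\{a\in\theta+\Bp:\ip az\le\varrho-4h\}.
\]
Suppose $z$ is not covered, so that its component $z_\perp$ in $\mathbb V^\perp$ has norm above $20h$. Under \eqref{null}, the density of $a_{\mathbb V}$ is at most $\varpi_{p-2}/(\varpi_ph^2)$, and it vanishes unless $\|(a-\theta)_{\mathbb V}\|\le h$. Every $a$ with
\[
\|(a-\theta)_{\mathbb V}\|\le h,\qquad\Big\|(a-\theta)_\perp+\frac{z_\perp}{2\|z_\perp\|}\Big\|\le\frac14
\]
has $\|a-\theta\|\le1$ and $\ip az\le\varrho+h-\|z_\perp\|/4\le\varrho-4h$, so it lies in $\mathbb A_z$. If $a$ is uniform on $\mathbb A_z$, the density of $a_{\mathbb V}$ is therefore at least $4^{2-p}\varpi_{p-2}/\varpi_p$ wherever $\|(a-\theta)_{\mathbb V}\|\le h$. It is thus everywhere at least
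\[
\lambda=4^{2-p}h^2
\]
times the density under \eqref{null}.

(iv) \emph{Choice of the active iterations.} We fix them deterministically, one at a time. Suppose the current phase starts after iteration $t_0$, and put
\[
T'=\big\lceil8n(R_T+2t_0)/(h\lambda^k)\big\rceil.
\]
Suppose its active iterations $t_1<\dots<t_j$ have been fixed, where $0\le j<k$ and $t_j+T'\le T$. Let $\mathbf P_0$ be the law of the play when the current loss $f$ continues until $T$ and no further iteration is active. We claim that some $t\in(t_j,t_j+T']$ satisfies
\begin{equation}\label{ret}
\mathbf P_0\big(f(x_{1,t})\le h\big)\ge1/2.
\end{equation}

Suppose not. For $z\in\mathbb D$, define $\mathbf P_z$ like $\mathbf P_0$, except that the $j$ vectors $a$ of the current phase are drawn independently and uniformly from $\mathbb A_z$. Condition on the algorithm's random seed and on the constraints of the earlier phases. The play is then a function of the $j$ successive projections $a_{\mathbb V}$, and each subspace is determined by the preceding projections. Multiplying the conditional densities in (iii) gives
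\[
\mathbf P_z\big(f(x_{1,t})>h\big)\ge\lambda^k\,\mathbf P_0\big(f(x_{1,t})>h\text{ and none of the $j$ queries covers }z\big).
\]
Average over $z$ uniform on $\mathbb D$. By (ii) and the failure of \eqref{ret}, the average is at least $\lambda^k/4$ for each $t\in(t_j,t_j+T']$.

Under $\mathbf P_z$, the point $z$ belongs to $\mathcal X_T$, by (i) and the definition of $\mathbb A_z$. Its total loss is at most $2t_0$. All losses are nonnegative, so the expected network regret, averaged over $z$, is at least
\[
\frac{T'h\lambda^k}{4n}-2t_0>R_T.
\]
But the functions are drawn independently of the algorithm's seed, so this quantity is an average of expected regrets on fixed instances in $\mathcal I$. This contradicts the hypothesis and proves \eqref{ret}.

Let $t_{j+1}$ be the first $t>t_j$ that satisfies \eqref{ret}, and make it active. The law of $x_{1,t}$ does not depend on the functions from iteration $t$ onward. If $f(x_{1,t})\le h$, then $g_{1,t}(x_{1,t})\ge2h$. So this iteration contributes at least $h/n$ to $\E[\NV(T)]$. The phase ends at $t_k$.

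(v) \emph{Choice of $h$.} A phase lasts at most $kT'$ iterations. It therefore multiplies $R_T+2t_0$ by at most $1+18nk/(h\lambda^k)$, which is at most $h^{-4k}$ for small $h$. All windows used in (iv) fit into $[T]$ provided that $R_Th^{-4kI}\le T$.

Put $\Upsilon=\log(T/R_T)$. Since $kI\asymp h^{-(p-1/2)}$, this condition holds for
\[
h=c_5\Big(\frac{\log\Upsilon}\Upsilon\Big)^{\frac2{2p-1}},
\]
where $c_5\ge1$ is large in terms of $p$. Taking $c_2$ small makes $h$ as small as required. The expected violation is then at least $kIh/n\asymp h^{-(p-3/2)}/n$. Some realization of the vectors $a$ gives a fixed instance in $\mathcal I$ with at least this expected violation. This proves \eqref{t2}.\hfill$\square$

\subsection{Proof of Theorem 3}
Lemmas 5 and 7 hold for both parameter choices, so part (ii) of Appendix~B again proves \eqref{t1b}.

After rescaling, the losses are $\mu'$-strongly convex with $\mu'=\min\{1,\mu R(\X)/G_1\}$. Apply \eqref{reg} with this parameter and $\eta=\mu'/2$. The first sum vanishes, and
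\[
\E[\mathrm{Reg}]\le6+\frac2{\mu'}\Big(4d\log(1+2N)+\log\frac2{\mu'}\Big).
\]
If $\mu'\ge1/N$, this is $\Oh(p\log N/\mu')$ with an absolute constant. If $\mu'<1/N$, the same bound follows from $\mathrm{Reg}\le2N\le2/\mu'$. The sum of $\log N_j$ over the runs is $\Oh(\log T)$. Lemma~8 now gives \eqref{t3} after returning to the original units.\hfill$\square$

\end{document}
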